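# Learning novel labels from a single observed label

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an Ising model whose fields and couplings are linear in the predictors, the log-odds of each label is nonlinear because the other labels have been summed out. This article asks whether that summation can be undone. We suppose that only one of $p$ labels is ever recorded with the predictors, and that a separate sample contains labels without predictors. For a connected dependence graph, couplings of any strength and almost all field slopes, we show that the regression function of the observed label determines the joint conditional law of all labels, up to a permutation of the label vectors. For Gaussian predictors, weak couplings and incoherent slopes, we prove that this inversion is Hölder stable, with an absolute exponent. After a small random perturbation of the intercepts, all $p-1$ novel labels can therefore be predicted within $\varepsilon$ of the Bayes error from $q\cdot\mathrm{poly}(p/\varepsilon)$ pairs, where $q$ is the number of predictors. The label-only sample serves only to name the recovered labels. The result holds already for $q$ of order $\log p$, and recovery from polynomially many pairs requires $q$ at least of order $\log p/\log\log p$.

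Keywords: Cluster expansion, conditional Ising model, identifiability, label dependence, label-only data, novel labels.

## 1 Introduction

Annotated data often cover few of the labels of interest. A collection of images may be marked only for "person", while captions without images mention many other objects. Zhu, Shen, Jiang and Wong [17] study classification from such a combination of paired and label-only data, and make two separate observations. Their Theorem 1 gives conditions under which a label absent from training can be predicted as present, without a guarantee of accuracy. Their Lemma 3 shows that, in the conditional Ising model of [4], dependence on the other labels makes the log-odds of each label nonlinear. Together, these suggest an inverse question. Does the nonlinearity of one label contain enough information to classify all the others?

Several lines of work are close. For the Hamming loss, label marginals suffice for optimal prediction [5], but this does not say what one marginal reveals about another. Learning from coarse labels [9] assumes that the coarsening preserves information about the fine label, which a single fixed binary split does not. Ising models with latent variables have been learned from the joint behavior of many visible variables [1, 3, 10]. Here there is only one visible label.

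The closest results recover hidden units from one regression function. Exact identifiability is known for feed-forward sigmoidal networks [6, 15, 16] and for finite mixtures of logistic regressions [12], and [11] studies stable sampling of tanh networks. Fornasier et al. [8] give an algorithm that recovers $p$ hidden units of a shallow network from noiseless queries when $p\log^2p=O(q^2)$. In these models the hidden units have no undirected interactions. In ours every pair may interact, the interactions vary with the predictors, and the regression function is a ratio of sums of $2^p$ terms. We know of no earlier identification or recovery theorem for this problem.

This article makes three contributions. First, we prove identification for couplings of any strength, even with one predictor (Theorem 1). The argument builds on Ritt's factorization of exponential sums [13]. Second, as the main result, we prove a global stability inequality for weak couplings and deduce a polynomial sample size (Theorems 2 and 3). The number of interacting hidden labels may be exponential in $q$. Reading hidden units from complex poles is Fefferman's idea [6]. Our additions are to make it quantitative uniformly in $p$ and $q$, and to extract each coupling from a double contour integral around the place where two sheets of poles meet. Third, we show that the required number of predictors is sharp up to a factor $\log\log p$ (Theorem 4). These guarantees concern sample size; we do not claim a polynomial running time.

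Section 2 sets up the problem, Section 3 defines the classifier, and Section 4 states the theory. All proofs are in the appendix.

## 2 Classification with one observed label

### 2.1 Model and data

Let $X\in\mathbb R^q$ and $Y\in\{-1,1\}^p$ with $p\ge2$, and suppose that

$$
P_\theta(y\mid x)=\frac1{Z(x)}\exp\Big(\sum_j h_j(x)y_j+\sum_{j<k}J_{jk}(x)y_jy_k\Big). \tag{1}
$$

The fields are $h_j(x)=a_j+b_j^\top x$ and the couplings are $J_{jk}(x)=J_{kj}(x)=a_{jk}+b_{jk}^\top x$. The dependence graph joins $j$ and $k$ when $J_{jk}\not\equiv0$. Write $F_{\theta,l}(x)=\mathbb E_\theta(Y_l\mid x)$ and $F_\theta=F_{\theta,1}$.

We observe independent pairs $(X^i,Y^i_1)_{i=1}^n$ and an independent sample of $m$ copies of $Y$. Labels $2,\dots,p$ are *novel*: they are never observed with a predictor.

As an illustration, take $p=2$ and a constant coupling $J\ne0$. Then

$$
F_\theta(x)=\tanh\big\{h_1(x)+\operatorname{artanh}(\tanh J\,\tanh h_2(x))\big\}. \tag{2}
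$$

The field of the novel label appears as a bend in the log-odds of the observed one. For large $p$, many such bends are superposed and distort one another.

### 2.2 Loss

We use the loss of [17]. Given nonnegative weights $w_{\pm lk}$, put

$$
\delta_k(y)=\sum_{l:y_l=1}w_{-lk}-\sum_{l:y_l=-1}w_{+lk},\qquad
\mathrm{Err}(f)=\sum_k\mathbb E\,|\delta_k(Y)|\,\mathbb I\{\delta_k(Y)f_k(X)<0\},
$$

for classifiers $f_k$ with values $\pm1$. The Bayes rule is $f_{\theta,k}(x)=\mathrm{Sign}\,\mathbb E_\theta(\delta_k(Y)\mid x)$ [17, Lemma 1]. Since $\delta_k$ is affine in $y$, the usual plug-in inequality gives

$$
\mathrm{Err}(f_{\theta'})-\mathrm{Err}(f_\theta)\le W\max_l\mathbb E|F_{\theta',l}(X)-F_{\theta,l}(X)|, \tag{3}
$$

where $W=\frac12\sum_{l,k}(w_{-lk}+w_{+lk})$. For the Hamming loss, $W=1$.

## 3 Methods

Except in Theorem 1, we take $X\sim N(0,I_q)$, as in the simulations of [17]. Throughout, $C$ and $c$ are positive absolute constants that may change between lines.

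### 3.1 Fitting the observed label

Let $\beta>0$ be a sufficiently small absolute constant. Let $\Theta$ consist of the parameters satisfying, for every $j$,

- **(A1)** $|a_j|\le1$ and $1\le\|b_j\|\le2$;
- **(A2)** $\sum_{k\ne j}\big(|a_{jk}|+\sqrt{\log p}\,\|b_{jk}\|\big)\le\beta$;
- **(A3)** $|b_j^\top b_k|\le1/100$ for $k\neq j$.

Condition (A2) allows any graph and couplings of either sign. Condition (A3) holds with high probability for random unit slopes once $q\ge C\log p$.

For an affine function $f(x)=a+b^\top x$, let $\|f\|=(a^2+\|b\|^2)^{1/2}$, which is the $L^2$ norm of $f(X)$. Define

$$
D(\theta,\theta')=\max_j\|h_j-h'_j\|+\max_j\sum_{k\ne j}\|J_{jk}-J'_{jk}\| .
$$

The derivatives of $F_{\theta,l}$ in the fields and couplings are covariances of signs, so they are bounded by one. Hence

$$
\|F_{\theta,l}-F_{\theta',l}\|_2\le pD(\theta,\theta'). \tag{4}
$$

A *relabeling* permutes the labels and changes some of their signs. Let $d(\theta,\theta')$ be the minimum of $D$ over relabelings of $\theta'$.

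The first stage takes a smallest $q/(np)$-net of $(\Theta,D)$ and chooses $\tilde\theta$ in it to minimize $\sum_{i}\{Y^i_1-F_{\tilde\theta}(X^i)\}^2$.

### 3.2 Naming by additional labels

Let $\bar Y_j$ be the mean of label $j$ in the label-only sample. The second stage chooses the relabeling $\hat\theta$ of $\tilde\theta$ that minimizes $\max_j|\mathbb E_{\hat\theta}Y_j-\bar Y_j|$. The classifier is $f_{\hat\theta}$. Thus every numerical parameter is estimated from the single observed label.

## 4 Learning theory

### 4.1 Identification of novel labels

The first result allows any $q\ge1$, any law of $X$ and couplings of any size. The competing model need not be an Ising model.

**Theorem 1** *(Identification) Suppose that the dependence graph is connected, and that $b_1,\dots,b_p$ are linearly independent over $\mathbb Q$ modulo the rational span of the $b_{jk}$. Let $P'(\ell\mid x)\propto\exp(a'_\ell+b_\ell'^\top x)$ be a multinomial logit model on a set $\mathcal L$ of at most $2^p$ classes. Suppose that, for some $s:\mathcal L\to\{-1,1\}$,*

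$$
\sum_{\ell}s(\ell)P'(\ell\mid x)=F_\theta(x)
$$

*on a nonempty open set. Then there is a bijection $\pi:\{-1,1\}^p\to\mathcal L$ such that $s(\pi(y))=y_1$ and $P'(\pi(y)\mid x)=P_\theta(y\mid x)$ for all $x,y$.*

*Moreover, for almost all $(a_1,\dots,a_p)$ the $2^p$ probabilities $\mathbb P(Y=y)$ are distinct. In that case $F_\theta$ and the laws of $X$ and $Y$ determine $\theta$.*

The slope condition holds for almost all $b_1,\dots,b_p$, whatever the couplings. Connectedness is necessary for the first assertion, since $F_\theta$ depends only on the component of label 1. The bijection need not be a relabeling: replacing $Y_j$ by $Y_1Y_j$ for all $j\ge2$ exchanges $h_j$ with $J_{1j}$ and preserves $F_\theta$.

### 4.2 Stability

A quantitative statement needs a quantitative form of connectedness. Let

$$
v_j=b_j/\|b_j\|^2,\qquad X^{(j)}=X-h_j(X)v_j,
$$

so that $X^{(j)}$ is the projection of $X$ onto $\Pi_j=\{x:h_j(x)=0\}$. For $x\in\Pi_j$, define

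$$
R_j(x)=\frac1{2\pi\mathrm i}\oint_\gamma F_\theta(x+\zeta v_j)\,d\zeta,\qquad \gamma=\{|\zeta-\mathrm i\pi/2|=1/2\},
$$

with $R_j(x)=0$ if a pole lies on $\gamma$. Typically $\gamma$ encloses one point at which the odds of label $j$ equal $-1$, and $R_j(x)$ is the residue of the *observed* regression function there.

We call $\theta$ *$\kappa$-visible* if $\mathbb P(|R_j(X^{(j)})|\ge\kappa)\ge1/2$ for every $j$.

**Theorem 2** *(Stability) Let $\theta,\theta'\in\Theta$, and suppose that $\theta$ is $\kappa$-visible with $0<\kappa\le1$. Then*

$$
d(\theta,\theta')\le\frac{Cp}{\kappa}\,\|F_\theta-F_{\theta'}\|_2^{\,c}.
$$

The inequality is global, and neither $C$ nor $c$ depends on $p$ or $q$. Some visibility is needed, as (2) shows when $J\to0$.

For naming, we call $\theta$ *$\lambda$-separated* if the $2p$ numbers $\pm\mathbb EY_j$ are pairwise at least $\lambda$ apart. Both conditions hold after a small random perturbation, in the manner of smoothed analysis [14].

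**Lemma 1** *Fix all slopes. Let the intercepts $a_j,a_{jk}$ be independent with densities at most $1/\sigma$, and suppose that $\theta\in\Theta$ almost surely. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, $\theta$ is $\kappa$-visible and $\lambda$-separated with $\kappa=c\sigma\alpha/p$ and $\lambda=c\sigma\alpha/p^2$.*

### 4.3 Recovery of the Bayes performance

**Theorem 3** *(Learning all novel labels) Let $\kappa,\lambda,\varepsilon,\alpha\in(0,1)$, and let $\theta\in\Theta$ be $\kappa$-visible and $\lambda$-separated. If*

$$
n\ge q\Big(\frac{p}{\kappa\lambda\varepsilon\alpha}\Big)^{C},\qquad m\ge\frac{C\log(p/\alpha)}{\lambda^2},
$$

*then with probability at least $1-\alpha$,*

$$
D(\hat\theta,\theta)\le\varepsilon/p\qquad\text{and}\qquad\mathrm{Err}(f_{\hat\theta})-\mathrm{Err}(f_\theta)\le W\varepsilon .
$$

*For random intercepts as in Lemma 1, the same conclusion holds with probability at least $1-2\alpha$ once $n\ge q\{p/(\sigma\varepsilon\alpha)\}^C$ and $m\ge Cp^4(\sigma\alpha)^{-2}\log(p/\alpha)$.*

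For example, take $a_j$ uniform on $[-1,1]$ and $a_{jk}$ uniform on $[-\beta/(2p),\beta/(2p)]$. Then $\sigma=\beta/p$, and both sample sizes are polynomial in $p$. The required $m$ does not depend on $\varepsilon$ or $q$.

### 4.4 The number of predictors

One predictor suffices for Theorem 1, whereas (A3) calls for order $\log p$. This difference is unavoidable.

**Theorem 4** *Fix any slopes with $\|b_j\|\le2$ and any constant couplings satisfying (A2). Let $a_1,\dots,a_p$ be independent and uniform on $[-1,1]$. Suppose that an estimator $\check\theta$, based on $n\ge3$ pairs and knowing all other parameters, satisfies $d(\theta,\check\theta)\le1/(4p)$ with probability at least $1/2$. Then*

$$
p\le(2q\log n)^{Cq}.
$$

*In particular, if $n$ is polynomial in $p$, then $q\ge c\log p/\log\log p$ for large $p$.*

This bound concerns recovery from the pairs, which the first stage achieves with polynomial $n$ when $q\asymp\log p$. It does not cover methods that also estimate numerical parameters from label-only data. The factor $\log\log p$ remains open, as does a polynomial sample bound for strong couplings.

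## Appendix

### A.1 Proof of Theorem 1

Write $F_\theta=N/Z$, and write the competing function as $N'/Z'$, where $Z'=\sum_\ell\exp(a'_\ell+b_\ell'^\top x)$. Exponentials with distinct slopes are linearly independent on open sets, so $NZ'=N'Z$ as formal exponential sums.

Choose a $\mathbb Q$-subspace $V$ containing all $b_{jk}$, with $\mathbb R^q=V\oplus\mathbb Qb_1\oplus\dots\oplus\mathbb Qb_p$. Let $\mathbb K$ be the fraction field of the exponential sums with slopes in $V$. For a suitable integer $M$, all four sums are Laurent polynomials over $\mathbb K$ in the algebraically independent variables $u_j=\exp(b_j^\top x/M)$. Multiply $Z$ and $N$ by $\prod_ju_j^M$. The exponents of each are then exactly the vertices of $[0,2M]^p$.

Consider a polynomial $c_0+c_1u^r+c_2v^{r'}+c_3u^rv^{r'}$ with nonzero coefficients and $r,r'\ge1$. If $c_0c_3=c_1c_2$, it is a product of univariate polynomials. Otherwise it is irreducible, by Eisenstein's criterion in $v$, because $c_0+c_1u^r$ is squarefree and coprime to $c_2+c_3u^r$.

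Setting all variables of $Z$ except $u_j,u_k$ to zero gives such a polynomial $Z_{jk}$, with $c_0c_3/(c_1c_2)=\exp(4J_{jk})$. So $Z_{jk}$ is irreducible for every edge $jk$.

We claim that $Z$ is irreducible. Newton polytopes add under multiplication, and a Minkowski summand of a box is a box. A polynomial factor of $Z$ thus has Newton polytope $\prod_j[0,r_j]$. Irreducibility of $Z_{jk}$ forces $(r_j,r_k)=(0,0)$ or $(2M,2M)$ on every edge, and connectedness proves the claim.

The polynomials $N$ and $Z$ have the same exponents and are not proportional, so $Z\nmid N$. Therefore $Z'=QZ$ and $N'=QN$ for a Laurent polynomial $Q$.

The Newton polytope of $Z'$ has the cube as a summand, so the normal cone at each of its vertices lies in an orthant. But $Z'$ has at most $2^p$ monomials. Hence the normal cones are the orthants, the polytope is a box, and the exponents of $Z'$ are exactly its $2^p$ vertices. After multiplication by a monomial, the box is $\prod_j[0,r_j]$, and $Q$ is a polynomial with Newton polytope $\prod_j[0,r_j-2M]$.

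For an edge $jk$, the irreducible bivariate polynomial $Z_{jk}$ divides the corresponding restriction $Z'_{jk}$. So $Z'_{jk}$ is not a product of univariate polynomials. It is therefore irreducible, which gives $r_j=r_k=2M$.

Thus $Q$ is a monomial over $\mathbb K$. Each of the $2^p$ monomials of $Z'$ comes from exactly one class, and comparing terms in $Z'=QZ$ and $N'=QN$ yields $\pi$.

For $y\ne y'$, the difference $\mathbb P(Y=y)-\mathbb P(Y=y')$ is analytic in $a=(a_1,\dots,a_p)$, since the conditional probabilities are holomorphic and bounded by $\sqrt2$ on $\sum_j|\operatorname{Im}a_j|<\pi/4$. It tends to one along $a=ty$ as $t\to\infty$, so its zero set is null. When these probabilities are distinct, a competing model (1) with the same law of $Y$ must have $\pi$ equal to the identity. ∎

### A.2 Analytic tools

The constant $\beta$ is chosen last, and no other constant depends on it.

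Let $\mathbf e=(e_1,\dots,e_r)$ be a tuple of pairs of labels, with union $V(\mathbf e)$. Join $i$ to $i'$ when $e_i\cap e_{i'}\ne\emptyset$, and let $\tau(\mathbf e)$ count the spanning trees of this graph on $\{1,\dots,r\}$. For an array $\omega$ indexed by pairs, put $[\omega]=\max_j\sum_{e\ni j}|\omega_e|$.

For nonnegative arrays $\omega^1,\dots,\omega^r$, Cayley's formula and summation from the leaves of each tree give

$$
\sum_{\mathbf e:\,e_i=e}\tau(\mathbf e)\prod_{i'\ne i}\omega^{i'}_{e_{i'}}\le r^{r-2}\prod_{i'\ne i}2[\omega^{i'}],
\qquad
\sum_{\mathbf e:\,j\in V(\mathbf e)}\frac{\tau(\mathbf e)}{r!}\prod_i\omega^i_{e_i}\le6^r\prod_i[\omega^i]. \tag{5}
$$

We use the following bound of Féray, Méliot and Nikeghbali [7, Chapter 9]. Suppose that $r$ random variables are bounded by one and indexed by the vertices of a graph, and that disjoint subfamilies with no edge between them are independent. Then their joint cumulant has modulus at most $2^{r-1}$ times the number of spanning trees.

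It yields a form of the classical cluster expansion for complex fields.

**Lemma 2** *There are polynomials $K_{\mathbf e}$ in $(t_l)_{l\in V(\mathbf e)}$, with $K_{jk}=t_jt_k$, for which the following holds. Given $T\ge1$, there is $A=A(T)$ such that $K_{\mathbf e}$ and its partial derivatives of order at most two are bounded by $A^r\tau(\mathbf e)$ when $\max_l|t_l|\le T$. If complex fields and couplings satisfy $|t_l|\le T$ for $t_l=\tanh h_l$, and $[J]\le1/(12A)$, then*

$$
Z=e^{\Phi}\prod_l2\cosh h_l,\qquad\Phi=\sum_{\mathbf e}\Phi_{\mathbf e},\qquad\Phi_{\mathbf e}=\frac{J_{e_1}\cdots J_{e_r}}{r!}K_{\mathbf e}(t). \tag{6}
$$

*Moreover, up to errors of at most $C(T)[J]$, the means $F_l=\partial\log Z/\partial h_l$ satisfy*

$$
F_l\approx t_l,\qquad\frac{\partial F_l}{\partial h_k}\approx(1-t_l^2)\mathbb I(k=l),\qquad\frac{\partial F_1}{\partial J_{1j}}\approx(1-t_1^2)t_j. \tag{7}
$$

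*Proof.* For $t\in[-1,1]^p$, let $K_{\mathbf e}(t)$ be the joint cumulant of the products $\prod_{l\in e_i}Y_l$, when the $Y_l$ are independent signs with means $t_l$. It is a polynomial of degree at most $2r$, bounded by $2^{r-1}\tau(\mathbf e)$.

Let $\sinh s_0=T+1$, and take complex $t$ with $\max_l|t_l|\le T+1$. The function

$$
s\mapsto K_{\mathbf e}\Big(\frac{\cos s}{\cosh s_0}\operatorname{Re}t+\frac{\sin s}{\sinh s_0}\operatorname{Im}t\Big)
$$

is a trigonometric polynomial of degree at most $2r$, bounded by $2^{r-1}\tau(\mathbf e)$ for real $s$. Its value $K_{\mathbf e}(t)$ at $s=\mathrm is_0$ is therefore bounded by $e^{2rs_0}2^{r-1}\tau(\mathbf e)$. Cauchy's estimates bound the derivatives.

Replace $J$ by $sJ$. The moment–cumulant relations are polynomial identities in $t$, so the Taylor series of $\log(Z/\prod_l2\cosh h_l)$ at $s=0$ is $\sum_{\mathbf e}s^r\Phi_{\mathbf e}$. By (5) it converges for $|s|<2$, proving (6). Finally $F_l=t_l+(1-t_l^2)\partial\Phi/\partial t_l$, and (7) follows by termwise differentiation and (5). ∎

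The next lemma is a standard propagation of smallness.

**Lemma 3** *Let $U\subset\mathbb C$ be a bounded connected open set containing $[-6,6]$, and let $\Gamma\subset U$ be compact. Suppose that $g$ is holomorphic with $|g|\le1$ on $U$, and that $|g|\le\eta$ on a subset of $[-6,6]$ of length at least $1/4$. Then $|g|\le C'\eta^{c'}$ on $\Gamma$, where $C'$ and $c'\in(0,1)$ depend only on $U$ and $\Gamma$.*

*Proof.* Let $\ell_0$ be the distance from $[-6,6]$ to $\partial U$. Split $[-6,6]$ into intervals of a small length $2\ell$. The given subset occupies at least $1/48$ of one of them.

On the disc with that interval as diameter, the Taylor polynomial of degree $r$ differs from $g$ by at most $2(\ell/\ell_0)^r$. The Remez inequality and Bernstein's growth bound [2] bound this polynomial on the disc by $C_0^r\{\eta+2(\ell/\ell_0)^r\}$, with $C_0$ absolute.

Take $\ell\le\ell_0/(2C_0)$ and $r$ close to $\log(1/\eta)/(2\log C_0)$. This proves the bound on the disc. The three-circles theorem along finitely many discs carries it to $\Gamma$. ∎

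We also need two Gaussian facts. First, a real Gaussian variable $G$ satisfies $\mathbb P(|G|<s\|G\|_2)\le Cs$. Hence, for every event $\mathcal A$,

$$
\mathbb E|G|\mathbb I_{\mathcal A}\ge c\,\mathbb P(\mathcal A)^2\|G\|_2. \tag{8}
$$

Second, call $x\in\mathbb R^q$ *tame* for $\theta$ if $|b_e^\top x|\le C\sqrt{\log p}\,\|b_e\|$ for all pairs $e$. Choose $C$ so that, by a union bound, any Gaussian vector with mean of norm at most 3 and covariance at most $I_q$ is tame with probability at least $0.99$. If $x$ is tame and $z\in\mathbb C^q$ satisfies $\|z-x\|\le20$, then

$$
|J_e(z)|\le\omega_e(\theta):=C\big(|a_e|+\sqrt{\log p}\,\|b_e\|\big),\qquad[\omega(\theta)]\le C\beta. \tag{9}
$$

Lemma 2 thus applies at such $z$ whenever all fields stay a fixed distance from the poles of $\tanh$.

### A.3 Proof of Theorem 2

Primes refer to $\theta'$. Put $F=F_\theta$, $F'=F_{\theta'}$ and $\eta=\|F-F'\|_2$. Since $d\le C$ on $\Theta$, we may assume that each of the finitely many quantities of the form $C\eta^c/\kappa$ below is less than one.

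Call $x\in\Pi_j$ *good* if

- it is tame for both models;
- $|R_j(x)|\ge\kappa$;
- $|F-F'|(x+\zeta v_j)\le C\eta$ for $\zeta$ in a subset of $[-1,1]$ of length one.

We have $X=X^{(j)}+h_j(X)v_j$, where $h_j(X)$ is independent of $X^{(j)}$ and has density bounded below on $[-1,1]$. By Markov's inequality, $X^{(j)}$ is good with probability at least $0.45$.

**Step 1: matching the labels.** Fix $j$ and let $S=\{l:|b_l'^\top v_j|\ge1/4\}$. The Gram matrix of $(b'_l)_{l\in S}$ has norm at most $4+|S|/100$. Thus $|S|/16\le4+|S|/100$, and $|S|\le80$.

Fix a good $x$ and consider the line $x+\zeta v_j$ with $|\operatorname{Im}\zeta|\le3$. On it $h_j=\zeta$. The fields $h_l$ with $l\ne j$, and $h'_l$ with $l\notin S$, have imaginary parts smaller than $\pi/4$ in modulus. Call $\zeta$ *singular* if $\cosh h'_l=0$ there for some $l\in S$. Since $|b_l'^\top v_j|\le2$, there are at most 320 singular points, all with $|\operatorname{Im}\zeta|\ge\pi/4$.

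Let $\rho\in(0,1/4)$ be a constant to be fixed shortly. Let $Q_s$ be the closed axis-parallel square with center $\mathrm i\pi/2$ and half-side $s$, and put

$$
\Gamma_s=[-6,6]\cup[s,s+\mathrm i\pi/2]\cup\partial Q_s .
$$

Consider 1001 equally spaced values of $s$ in $[\rho/2,\rho]$. A singular point is at distance less than $\rho/4000$ from at most two of the sets $\Gamma_s$, one through its real part and one through its imaginary part. So some $\Gamma_s$ keeps this distance from all singular points.

By Lemma 2, $F$ and $F'$ are holomorphic and bounded on the $\rho/8000$-neighborhood of this $\Gamma_s$. Lemma 3 gives $|F-F'|\le C\eta^c$ on $\partial Q_s$, with constants depending only on $\rho$. Lemma 2 also shows that $F$ is holomorphic between $\partial Q_s$ and $\gamma$, so $\oint_{\partial Q_s}F=2\pi\mathrm iR_j(x)$.

If $Q_s$ contained no singular point, $F'$ would be holomorphic on $Q_s$. This would give $\kappa\le C\eta^c$, which we have excluded. Hence, for some $l\in S$ and some odd integer $\nu$,

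$$
\Big|h'_l(x)+\frac{\mathrm i\pi}2(b_l'^\top v_j-\nu)\Big|\le3\rho .
$$

As $|b_l'^\top v_j|\le2$, we have $\nu=\mathrm{Sign}(b_l'^\top v_j)$.

The set $S$ does not depend on $x$, so a single $l$ works with probability at least $0.45/80$. Put $f=\nu h'_l-h_j$. The real part of the last display and (8) give $\|f(X^{(j)})\|_2\le C\rho$. The imaginary part gives $|\nabla f^\top v_j|\le2\rho$. Therefore $\|f\|\le C_1\rho$, where $C_1$ does not depend on $\rho$.

Now fix $\rho$ with $C_1\rho\le10^{-3}$. Since $\|b_j\pm b_k\|\ge1$ for $j\ne k$, the map $j\mapsto l$ is injective. Relabel $\theta'$ accordingly, and write

$$
\Delta_j=h_j'-h_j,\qquad\Delta_e=J'_e-J_e,\qquad D=D(\theta,\theta').
$$

Then $\|\Delta_j\|\le10^{-3}$ for all $j$. We keep the notation $F'$ for the original function, which is now plus or minus one of the $F_{\theta',l}$.

**Step 2: locating the poles.** Add the requirement $|\Delta_j(x)|\le0.05$ to the definition of good. By Chebyshev's inequality, $X^{(j)}$ is still good with probability at least $0.44$. Put

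$$
U=\{\zeta:\ |\operatorname{Re}\zeta|<7,\ |\operatorname{Im}\zeta|<3,\ |\zeta\pm\mathrm i\pi/2|>1/4\}.
$$

For good $x$ and $\zeta\in U$, all fields of both models at $x+\zeta v_j$ are at least $0.15$ from the poles of $\tanh$. Lemmas 2 and 3 give $|F-F'|\le C\eta^c$ on $\gamma$.

Formula (6) holds near $\gamma$, with $\Phi$ single-valued. Among the factors $\cosh h_l$, only $\cosh h_j$ vanishes inside $\gamma$, and it does so once. By the argument principle, $Z$ has exactly one zero $g$ inside $\gamma$, and it is simple. Likewise $Z'$ has one simple zero $g'$.

Integrate by parts in $g=(2\pi\mathrm i)^{-1}\oint_\gamma\zeta\,d\log Z$ and in its analogue for $g'$. This gives $g-g'=\psi(x)$, where

$$
\psi(x):=\frac{\Delta_j(x+\frac{\mathrm i\pi}2v_j)}{b_j'^\top v_j}
+\frac1{2\pi\mathrm i}\oint_\gamma\sum_{\mathbf e:\,j\in V(\mathbf e)}(\Phi'_{\mathbf e}-\Phi_{\mathbf e})(x+\zeta v_j)\,d\zeta . \tag{10}
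$$

Tuples not containing $j$ are omitted because their terms are holomorphic inside $\gamma$.

The function $(\zeta-g')F'$ is holomorphic inside $\gamma$, and $F$ has residue $R_j(x)$ at $g$. Thus

$$
(g-g')R_j(x)=\frac1{2\pi\mathrm i}\oint_\gamma(\zeta-g')(F-F')\,d\zeta .
$$

Consequently, for every good $x$,

$$
|\psi(x)|\le\eta_1:=C\eta^c/\kappa . \tag{11}
$$

**Step 3: continuing toward a second pole.** Fix $k\neq j$. Let $u$ be the vector in the span of $b_j,b_k$ with $b_j^\top u=0$ and $b_k^\top u=1$. By (A1) and (A3), $\|u\|\le1.01$ and $|b_l^\top u|\le0.02$ for $l\ne j,k$.

Write $X^{(j)}=X^{(jk)}+\xi u$ with $\xi=h_k(X^{(j)})$. Then $X^{(jk)}$ is the projection of $X$ onto $\Pi_j\cap\Pi_k$. It is independent of $\xi$, which is Gaussian with mean at most $1.01$ in modulus and standard deviation in $[0.99,2]$.

With probability at least $0.42$, $X^{(j)}$ is good and $|\xi|\le6$. So the conditional probability of this event given $X^{(jk)}$ is at least $0.2$, on an event of probability at least $0.22$. The density of $\xi$ is at most $0.41$. Hence there is an event $\mathcal A$ of probability at least $0.18$ on which $x=X^{(jk)}$ has the following properties:

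- it is tame for both models;
- $|\Delta_j(x)|,|\Delta_k(x)|\le0.05$;
- $x+\xi u$ is good for $\xi$ in a subset of $[-6,6]$ of length at least $1/4$.

For such $x$, consider $z=x+\xi u+\zeta v_j$ with $\xi\in U$ and $\zeta\in\gamma$. Here

$$
h_j=\zeta,\qquad h_k=\xi+\zeta b_k^\top v_j,\qquad|\Delta_j(z)|,|\Delta_k(z)|\le0.07 .
$$

All other fields of both models have imaginary parts at most $0.11$ in modulus. So every field is again at least $0.15$ from the poles of $\tanh$.

By Lemma 2 and (5), formula (10) defines a holomorphic function $\xi\mapsto\psi(x+\xi u)$ on $U$, bounded by $C$. By (11) and Lemma 3,

$$
|\psi(x+\xi u)|\le C\eta_1^c\qquad\text{on }\gamma_\pm=\{|\xi\mp\mathrm i\pi/2|=1/2\}. \tag{12}
$$

**Step 4: comparing the expansions.** Let $\omega_e=\omega_e(\theta)+\omega_e(\theta')$. Consider either the points $x+\zeta v_j$, $\zeta\in\gamma$, of Step 2, or the points $z$ of Step 3.

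At these points the segment from $h_l$ to $h'_l$ stays $0.15$ away from the poles, so $|t_l'-t_l|\le C|\Delta_l|$. Also, every affine $f$ satisfies $\mathbb E\sup_{\|z-x\|\le20}|f(z)|\le C\|f\|$ for $x=X^{(j)}$ or $x=X^{(jk)}$.

Change the factors of $\Phi_{\mathbf e}$ one at a time, and apply Lemma 2 and (9). The expected supremum of $|\Phi'_{\mathbf e}-\Phi_{\mathbf e}|$ over these points, restricted to the good event or to $\mathcal A$ respectively, is then at most

$$
B_{\mathbf e}:=\frac{C^r\tau(\mathbf e)}{r!}\Big(D\prod_i\omega_{e_i}+\sum_i\|\Delta_{e_i}\|\prod_{i'\ne i}\omega_{e_{i'}}\Big).
$$

The arrays $(\omega_e)$ and $(\|\Delta_e\|)$ have row sums at most $C\beta$ and $D$. By (5), the tuples of length $r$ therefore satisfy

$$
\sum_{\mathbf e:\,j\in V(\mathbf e)}B_{\mathbf e}\le C^r\beta^{r-1}D. \tag{13}
$$

**Step 5: recovering the couplings.** On $\mathcal A$, integrate $\psi(x+\xi u)$ over $\xi\in\gamma_\pm$. The first term of (10) is affine in $\xi$ and integrates to zero. So does every tuple not containing $k$, since its term is holomorphic inside $\gamma_\pm$.

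The only remaining tuple of length one has integrand

$$
\Delta_{jk}\,t_jt_k+J'_{jk}(t_j't_k'-t_jt_k).
$$

Taking residues first in $\xi$ and then in $\zeta$ gives

$$
\frac1{(2\pi\mathrm i)^2}\oint_\gamma\oint_{\gamma_\pm}\Delta_{jk}\,t_jt_k\,d\xi\,d\zeta=\Delta_{jk}(z_\pm),\qquad
z_\pm=x+\frac{\mathrm i\pi}2\{v_j+(\pm1-b_k^\top v_j)u\}.
$$

The other part of the integrand contributes at most $C\omega_{jk}D$ in expectation on $\mathcal A$.

The real part of $\Delta_{jk}(z_\pm)$ is $\Delta_{jk}(x)$. The two imaginary parts control the slopes of $\Delta_{jk}$ along $u$ and $v_j$. Since $X=X^{(jk)}+\xi u+h_j(X)v_j$, inequality (8) yields

$$
\|\Delta_{jk}\|\le C\,\mathbb E\,\mathbb I_{\mathcal A}\big\{|\Delta_{jk}(z_+)|+|\Delta_{jk}(z_-)|\big\}.
$$

With (12) and Step 4, this gives

$$
\|\Delta_{jk}\|\le C\Big(\eta_1^c+\omega_{jk}D+\sum_{r\ge2}\ \sum_{\mathbf e:\,j,k\in V(\mathbf e)}B_{\mathbf e}\Big).
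$$

Sum over $k$. A tuple of length $r$ is counted at most $2r$ times, so (13) implies

$$
\sum_{k\ne j}\|\Delta_{jk}\|\le C(p\eta_1^c+\beta D). \tag{14}
$$

**Step 6: recovering the fields.** The real and imaginary parts of $\Delta_j(x+\frac{\mathrm i\pi}2v_j)$ control $\|\Delta_j\|$ in the same way, using (8) on the good event. From (10), (11) and (13),

$$
\|\Delta_j\|\le C\Big(\eta_1+\sum_{\mathbf e:\,j\in V(\mathbf e)}B_{\mathbf e}\Big)\le C\Big(\eta_1+\sum_{k\ne j}\|\Delta_{jk}\|+\beta D\Big).
$$

Together with (14), this gives $D\le Cp\eta_1^c+C\beta D$. Choose $\beta$ so that $C\beta\le1/2$. Since $\kappa\le1$ and the exponents are at most one, we obtain $D\le Cp\,\eta^c/\kappa$. ∎

### A.4 Proof of Lemma 1

For tame $x\in\Pi_1$, (7) gives $R_1(x)=1+O(\beta)$. So the visibility condition holds for $j=1$ whenever $\kappa\le1/2$.

Let $j\ne1$, and condition on all intercepts except $a_{1j}$. The values of $a_{1j}$ for which $\theta\in\Theta$ form an interval. Call $x\in\Pi_j$ *regular* if it is tame and $|h_1(x)|\le6$. Neither this set nor the law of $X^{(j)}$ depends on $a_{1j}$, and $X^{(j)}$ is regular with probability at least $0.97$.

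For regular $x$, (7) gives

$$
\frac{\partial R_j(x)}{\partial a_{1j}}=\operatorname{sech}^2\Big(h_1(x)+\frac{\mathrm i\pi}2b_1^\top v_j\Big)+O(\beta),
$$

whose real part is at least $c$. Hence $|R_j(x)|<\kappa$ with probability at most $C\kappa/\sigma$ over $a_{1j}$.

If visibility fails at $j$, the regular points with $|R_j(x)|<\kappa$ have probability at least $0.47$. By Fubini's theorem and Markov's inequality, this happens with probability at most $C\kappa/\sigma$. A union bound over $j$ gives $Cp\kappa/\sigma$.

Next let $\mu_j=\mathbb EY_j$. By (A1),

$$
\mathbb E\operatorname{sech}^2h_j(X)\ge\operatorname{sech}^2(1)\,\mathbb P(|h_j(X)|\le1)\ge0.14.
$$

Use (7) when $X$ is tame, and bound covariances by one otherwise. The derivatives of $\mu_j$ and of $\mu_j\pm\mu_k$, $k\ne j$, with respect to $a_j$ are then at least $0.14-0.02-C\beta\ge0.1$. So separation fails with probability at most $Cp^2\lambda/\sigma$. The stated values of $\kappa$ and $\lambda$ make the two failure probabilities sum to at most $\alpha$. ∎

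### A.5 Proof of Theorem 3

The set $\Theta$ has bounded diameter in a normed space of dimension at most $p^2(q+1)$. The net therefore has log-cardinality at most $Cp^2q\log(np/q)$. By (4), one of its regression functions is within $q/n$ of $F_\theta$.

For any $G$ bounded by one, the variable $(Y_1-G(X))^2-(Y_1-F_\theta(X))^2$ is bounded by 4. It has mean $\|G-F_\theta\|_2^2$ and second moment at most 16 times that mean. Bernstein's inequality and a union bound give, with probability at least $1-\alpha/2$,

$$
\|F_{\tilde\theta}-F_\theta\|_2^2\le Cp^2\,\frac qn\,\log\frac{np}{q\alpha}.
$$

By Theorem 2 and the bound on $n$, some relabeling $\theta^\circ$ of $\tilde\theta$ satisfies $pD(\theta^\circ,\theta)\le\min(\varepsilon,\lambda/8)$. By (4), its label means are within $\lambda/8$ of the $\mu_j$. By Hoeffding's inequality, so are the $\bar Y_j$, with probability at least $1-\alpha/2$.

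The naming criterion is then at most $\lambda/4$ at $\theta^\circ$. By separation, it is at least $3\lambda/4$ at every other relabeling. Thus $\hat\theta=\theta^\circ$, and (3) and (4) give the risk bound. The last assertion follows from Lemma 1. ∎

### A.6 Proof of Theorem 4

By Lemma 2, each $F_\theta$ under consideration is holomorphic and bounded by $C$ on $\{\|\operatorname{Im}z\|<1/3\}$.

Choose $R=C\sqrt{\log(qn)}$ so that $\mathbb P(X\notin[-R,R]^q)\le1/(32n)$. Split this cube into at most $(CR\sqrt q)^q$ cubes of half-side at most $1/(16\sqrt q)$. Around each center, expand $F_\theta$ on the polydisc of radius $1/(4\sqrt q)$. In coordinates scaled to this polydisc, the Taylor coefficients are bounded by $C$, and each coordinate is at most $1/4$ in modulus on the small cube.

Keep the monomials whose exponents are all below $r=\lceil C(q+\log n)\rceil$. The truncation error is at most $Cq4^{-r}(4/3)^q$. Round the coefficients to accuracy $c(3/4)^q/n$, clip the values to $[-1,1]$, and use zero outside $[-R,R]^q$.

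This gives a finite family $\mathcal G$ such that every $F_\theta$ is within $1/(8n)$ in $L^1$ of some $G\in\mathcal G$, and

$$
\log|\mathcal G|\le C(CR\sqrt q)^qr^{q+1}\le(2q\log n)^{Cq}.
$$

The laws of the $n$ pairs under $F_\theta$ and under its approximant $G$ differ by at most $1/16$ in total variation.

For a fixed value of $\check\theta$, the event $d(\theta,\check\theta)\le1/(4p)$ requires each $a_j$ to lie within $1/(4p)$ of one of the $2p$ numbers $\pm\check a_l$. This has prior probability at most $2^{-p}$. Replacing the data law by that of the approximant and summing over $G\in\mathcal G$ gives

$$
\frac12\le\frac1{16}+|\mathcal G|\,2^{-p}.
$$

Hence $\log|\mathcal G|\ge cp$, which proves the theorem. ∎

## References

[1] A. Anandkumar and R. Valluvan. Learning loopy graphical models with latent variables: efficient methods and guarantees. *Annals of Statistics*, 41(2):401–435, 2013.

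[2] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[3] G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. In *Symposium on Theory of Computing*, 2019.

[4] J. Cheng, E. Levina, P. Wang, and J. Zhu. A sparse Ising model with covariates. *Biometrics*, 70(4):943–953, 2014.

[5] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88:5–45, 2012.

[6] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

[7] V. Féray, P.-L. Méliot, and A. Nikeghbali. *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, 2016.

[8] M. Fornasier, T. Klock, M. Mondelli, and M. Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589, 2022.

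[9] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. In *Conference on Learning Theory*, 2021.

[10] S. Goel, A. Klivans, and F. Koehler. From Boltzmann machines to neural networks and back again. In *Advances in Neural Information Processing Systems*, 2020.

[11] P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[12] M. Li, P. Zhang, and X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

[13] J. F. Ritt. A factorization theory for functions $\sum_{i=1}^n a_ie^{\alpha_ix}$. *Transactions of the American Mathematical Society*, 29:584–596, 1927.

[14] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

[15] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5(4):589–593, 1992.

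[16] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727, 2020.

[17] Y. Zhu, X. Shen, H. Jiang, and W. H. Wong. Collaborative multilabel classification. *Journal of the American Statistical Association*, 118, 2023.
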